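\documentclass[11pt,letterpaper]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BPoA}{\mathrm{BPoA}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\by}{\overline{y}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\bh}{\overline{h}}
\newcommand{\head}[1]{\medskip\noindent\emph{\textbf{#1}}}

\begin{document}

\title{The Bayesian Price of Strategic Noise in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear regression when each response is reported by an agent who wants to minimize the expected squared error at her own point. Hossain and Shah analyzed this game under complete information. They showed that common algorithms have an unbounded price of anarchy, and that their equilibrium outcomes are the outputs of strategyproof algorithms. We determine how far these results can be improved when responses are private, the prior is known, and the designer may use any algorithm. With $d$ coefficients and independent responses, the best possible Bayesian price of anarchy lies between $\sqrt{d+1}$ and $\sqrt{d+1}+1$. The lower bound holds for every Bayes--Nash equilibrium of every randomized algorithm. The upper bound uses a randomized algorithm that knows only the mean responses. The answer becomes exactly $2$ if the means are also linear in the features, and exactly $d+1$ if responses may be correlated. Finally, we show that the link to strategyproofness breaks down. There are instances on which every Bayes--Nash equilibrium of ordinary least squares, with all agents strategic, is within a factor $1+1/d$ of optimal, while every strategyproof algorithm loses a factor $\Omega(\sqrt d)$. For independent responses, no gap of larger order is possible.
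\end{abstract}

\section{Introduction}

A regression model is often used to make decisions about the same people who supplied its training data. A store manager whose deliveries depend on a demand forecast, for example, has a reason to report whichever figure pulls the forecast for her store towards the truth as she sees it~\cite{DFP10}. The resulting distortion is called \emph{strategic noise}. A designer can remove it by using a strategyproof algorithm, or can tolerate it and rely on the quality of the equilibria.

Hossain and Shah~\cite{HS20} studied the second approach for $\ell_p$ regression with $p>1$ and convex regularization. They proved that the pure Nash equilibrium outcome is unique and is a strategyproof function of the true data. They also proved that, without regularization, its squared error can exceed the optimum by an unbounded factor. Huang et al.~\cite{HPMTC26} recently showed that the best worst-case ratio of a strategyproof algorithm with $d$ coefficients is exactly $d+1$. Together, these results suggest that tolerating manipulation gains nothing, and that a loss linear in the dimension must be accepted.

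The equilibria of~\cite{HS20}, however, require every agent to know everyone's data, and both papers evaluate an algorithm on its worst input. Hossain and Shah propose Bayes--Nash equilibria and average-case guarantees as directions for further study. We take up both, and ask three questions.
\begin{itemize}
\setlength\itemsep{0.3em}
\item How accurate can an equilibrium be when each agent knows only her own response?
\item Which properties of the prior determine the answer?
\item Can a strategyproof algorithm still match the equilibria of a manipulable one?
\end{itemize}

Table~\ref{tab:results} gives the answers for agents who minimize expected squared error and algorithms that may depend on the prior. Our main result is the middle row. For independent responses, no algorithm can guarantee even one equilibrium with ratio below $\sqrt{d+1}$. A randomized variant of least squares has a unique equilibrium outcome and ratio at most $\sqrt{d+1}+1$, whichever agents are honest.

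\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccl}
\hline
Responses & All algorithms & Strategyproof algorithms & Theorems\\
\hline
Independent, linear mean & $2$ & $\Theta(\sqrt d)$ & \ref{thm:two}, \ref{thm:gap}, \ref{thm:sp}\\
Independent & $[\sqrt{d+1},\ \sqrt{d+1}+1]$ & $[\sqrt{d+1},\ 2\sqrt d+1]$ & \ref{thm:upper}, \ref{thm:lower}, \ref{thm:sp}\\
Arbitrary & $d+1$ & $d+1$ & \ref{thm:corr}\\
\hline
\end{tabular}
\caption{The best guaranteed ratio of expected squared error in equilibrium to the expected optimum. Brackets give lower and upper bounds. If the design must contain an intercept and $d$ is even, our lower bounds in the last two rows hold with $d$ in place of $d+1$.}
\label{tab:results}
\end{table}

The first row shows that the equilibrium-to-strategyproofness theorem of~\cite{HS20} has no Bayesian counterpart, even up to a constant factor. It fails already for ordinary least squares (OLS). We give an instance on which OLS has ratio $1+1/d$ when responses are private, but every strategyproof algorithm has ratio $\Omega(\sqrt d)$. On this instance, showing the agents one another's data increases the equilibrium error of OLS by a factor $\Omega(\sqrt d)$.

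\subsection{Related Work}

In one dimension, the problem is to place a single facility on a line. Rosar~\cite{Ros15} and Rausser et al.~\cite{RSZ} study exaggeration under averaging rules with private information. Gershkov et al.~\cite{GMS17} optimize over strategyproof voting rules for a known prior. The dependence on the dimension, which is our subject, does not arise there.

Strategyproof regression was developed in~\cite{PP04,DFP10,CPPS18}. Besides~\cite{HS20}, the work closest to ours is that of Huang et al.~\cite{HPMTC26}, whose worst-case lower bound of $d+1$ covers randomized algorithms that are strategyproof in expectation for squared loss. We use their design, in which the predictions must sum to zero, and like them we add up first-order incentive constraints over the agents. The design is a form of Sprumont's division problem~\cite{Spr91}. Their proof uses dominant strategies and the fact that a finite worst-case ratio forces an exact fit on realizable data. Neither is available to us. Theorem~\ref{thm:corr} extends their bound to all Bayes--Nash equilibria, and our other results show that it fails under independence. Theorem~\ref{thm:sp} builds on volume sampling~\cite{DW17}, on the determinantal analysis of minimum-norm interpolation~\cite{DLM20}, and on the rank-one perturbation used to analyze partial interpolation in~\cite{HPMTC26}.

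Bayes--Nash incentives in regression have been studied with payments and privacy costs~\cite{CIL15}, and strategyproof learning has been studied with advice~\cite{BZ25}. With payments, linear utilities and independent one-dimensional types, Bayesian and dominant-strategy mechanisms achieve the same welfare~\cite{GGKMS13}, in contrast to Theorem~\ref{thm:gap}. Two further ideas come from economics. Under quadratic loss, variance can play the role of a payment~\cite{KM09}. When payments are wasted, their cost is governed by the hazard rate of the prior~\cite{Mye81,HR08}.

\section{Model}\label{sec:model}

There is a set $N=\{1,\dots,n\}$ of agents. Agent $i$ has a public feature vector $x_i\in\R^d$ and a private response $y_i\in[0,1]$. The matrix $X$ with rows $x_i^T$ has rank $d$. We identify a hyperplane $\beta$ with its vector of \emph{outcomes} $\by=X\beta$, which ranges over the column space $V$ of $X$. The design \emph{has an intercept} if $V$ contains the all-ones vector. Unlike~\cite{HS20}, we do not require this.

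Let $H=X(X^TX)^{-1}X^T$ be the orthogonal projection onto $V$, and let $P=I-H$. Write $h_i=H_{ii}$ and $\bh_i=1-h_i$. Then $\sum_ih_i=d$ and $\sum_{j\ne i}H_{ij}^2=h_i\bh_i$.

\head{Priors:} An \emph{instance} consists of $X$ and a commonly known distribution of $y$. Let $\mu=\E y$ and $\sigma_i^2=\Var y_i$. The instance is \emph{independent} if the $y_i$ are independent, and \emph{well-specified} if in addition $\mu\in V$.

\head{Algorithms:} An algorithm maps reports $\ty\in[0,1]^n$ to a possibly random outcome $\by\in V$. It may depend on the instance. OLS is the map $\ty\mapsto H\ty$. All algorithms and strategies are measurable.

\head{Strategic model:} As in~\cite{HS20}, the agents in a set $M\subseteq N$ are strategic, the rest report honestly, and the algorithm does not know $M$. A strategic agent observes only $y_i$ and chooses a report, possibly using private randomness. Her loss is $(y_i-\by_i)^2$. A strategy profile is a \emph{Bayes--Nash equilibrium} (BNE) if, for every $i\in M$ and almost every $y_i$, agent $i$'s report minimizes her expected loss given $y_i$.

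\head{Strategyproofness:} An algorithm is \emph{strategyproof} if an honest report minimizes each agent's expected loss for all reports of the others. Every deterministic algorithm that is strategyproof for single-peaked preferences qualifies, and so does every lottery over such algorithms. Under a strategyproof algorithm, honest reporting is a BNE.

\head{Bayesian price of anarchy (BPoA):} The \emph{cost} of a strategy profile is $\E\|y-\by\|^2$. We compare it with $\OPT=\E\|Py\|^2$, the cost of OLS on the true data. On independent instances,
\begin{equation}\label{eq:opt}
\OPT=\|P\mu\|^2+\sum_i\bh_i\sigma_i^2 .
\end{equation}
The BPoA of an algorithm on an instance is the least $\rho\ge1$ such that, for every $M$, a BNE exists and every BNE has cost at most $\rho\cdot\OPT$. It is infinite if there is no such $\rho$. The \emph{optimal BPoA} of a class of instances is the supremum over the class of the infimum over algorithms.

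Our lower bounds apply to every BNE with $M=N$, so they also bound the price of stability. Since squared loss is single-peaked, they apply as well to a designer who must handle all single-peaked losses.

\section{Warm-Up: The 1D Case}\label{sec:1d}

Let $d=1$ and $x_i=1$ for all $i$, so that all agents receive the same outcome. An instance is well-specified if the responses are independent and have a common mean. Returning that mean and ignoring the reports costs $\sum_i\sigma_i^2$, while $\OPT=(1-1/n)\sum_i\sigma_i^2$. The ratio is at most $2$ for $n\ge2$. In the worst case, reading the reports does not help.

\begin{theorem}\label{thm:1d}
For every $\xi>0$ there is a well-specified 1D instance with two agents on which every BNE of every algorithm, with $M=N$, has cost at least $(2-\xi)\,\OPT>0$.
\end{theorem}
\begin{proof}
Fix $L\ge2$. Let $z$ have density proportional to $|s|^{-3}$ on $\{s:1\le|s|\le L\}$, and put $y_1=\frac12+\frac z{2L}$ and $y_2=\frac12$. Write the outcome as $\frac12+\frac t{2L}$. Dropping the common factor $(2L)^{-2}$, the cost is $\E[(z-t)^2+t^2]$ and $\OPT=\E z^2/2$.

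Fix a BNE of finite cost. Each report of agent 1 induces a distribution of $t$ that does not depend on $z$. Let $U(s)$ be the infimum of $\E(s-t)^2$ over these distributions. The function $U(s)-s^2$ is finite and is an infimum of affine functions, so $U$ is locally Lipschitz. For almost every $s$ in the support, the parabola $s'\mapsto\E[(s'-t)^2\mid z=s]$ lies above $U$ and touches it at $s$. Hence $U'(s)=2\E[s-t\mid z=s]$ almost everywhere, and the cost given $z=s$ is $s^2+2U(s)-sU'(s)$. Now
\[
\int_1^L\frac{s^2+2U(s)-sU'(s)}{s^3}\,ds=\ln L+U(1)-\frac{U(L)}{L^2}\ \ge\ \ln L-2,
\]
because $U(L)\le2U(1)+2(L-1)^2$. The corresponding integral for $\OPT$ is $\frac12\ln L$. The negative half of the support is symmetric, so the ratio is at least $2-4/\ln L$.
\end{proof}

Any of our hard instances can be \emph{padded} to a larger dimension. Add an agent with a constant response, and replace $V$ by $V\times\R$. This raises $d$ by one, leaves $\OPT$ unchanged, and preserves an intercept. The new agent's report acts as additional randomness of the algorithm, so the lower bound persists.

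\section{Linear Regression}\label{sec:regression}

We first construct a family of algorithms and bound the cost of their equilibria. We then prove lower bounds for all algorithms, and compare with strategyproof ones.

In the upper bounds for independent instances we assume $0<h_i<1$ for all $i$. This loses nothing. If $h_i\in\{0,1\}$, then $H_{ij}=0$ for $j\neq i$. An agent with $h_i=0$ always receives outcome $0$, and an agent with $h_i=1$ can be given her own report without affecting anyone else. Either agent contributes equally to the cost and to $\OPT$, and removing her does not increase $d$.

\subsection{Anchored Least Squares and Its Equilibria}\label{sec:anchored}

Call probabilities $\gamma\in[0,1]^n$ and \emph{anchors} $\alpha\in\R^n$ \emph{calibrated} if the vector $\tau$ with entries
\[
\tau_i=\gamma_i\mu_i+(1-\gamma_i)\alpha_i
\]
lies in $V$. Given such parameters, \emph{anchored least squares} does the following.
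\begin{enumerate}
\item Draw independent bits $Z_i$ with $\Pr[Z_i=1]=\gamma_i$. Set $\hy_i=\ty_i$ if $Z_i=1$, and $\hy_i=\alpha_i$ otherwise.
\item Run OLS on the responses $\tau_i+(\hy_i-\tau_i)/h_i$.
\end{enumerate}
Since $H\tau=\tau$, the outcome of agent $i$ is
\begin{equation}\label{eq:outcome}
\by_i=\hy_i+R_i,\qquad\text{where }R_i=\sum_{j\ne i}\frac{H_{ij}}{h_j}(\hy_j-\tau_j).
\end{equation}
When the others are honest, $R_i$ has mean zero. The outcome of an honest agent is then biased only when her report is discarded, and no report can change that part of her loss.

\begin{lemma}\label{lem:unique}
Consider anchored least squares on an independent instance, with any $M$. Honest reporting is a BNE, and every BNE almost surely gives the same outcome as honest reporting.
\end{lemma}
\begin{proof}
Given a strategy profile, define
\[
b_j=\frac{\E\hy_j-\tau_j}{h_j}=\frac{\E[Z_j(\ty_j-y_j)]}{h_j},\qquad \Delta_i=\E R_i=\sum_{j\ne i}H_{ij}b_j .
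\]
The variable $R_i$ is independent of $(y_i,\ty_i,Z_i)$. So the expected loss of agent $i$ from reporting $s$ is $\gamma_i(s+\Delta_i-y_i)^2$ plus a term that does not depend on $s$. If the others are honest, then $\Delta_i=0$ and $s=y_i$ is optimal.

Now take any BNE. A strategic agent with $\gamma_i>0$ almost surely reports the point of $[0,1]$ closest to $y_i-\Delta_i$, and this point lies between $y_i$ and $y_i-\Delta_i$. Every other agent has $Z_i(\ty_i-y_i)=0$. Thus, for every $i$, we can write $Z_i(\ty_i-y_i)=-\theta_i\Delta_i$ with a random $\theta_i\in[0,1]$. Let $\pi_i=\E\theta_i$. Then $h_ib_i=-\pi_i\Delta_i$ and $(Hb)_i=(1-\pi_i)\Delta_i$, so
\[
\|Hb\|^2=b^THb=-\sum_i\frac{\pi_i(1-\pi_i)\Delta_i^2}{h_i}\le0 .
\]
Hence $Hb=0$, and each $i$ has $\Delta_i=0$ or $\pi_i=1$. In both cases $Z_i(\ty_i-y_i)=h_ib_i$ almost surely. The outcome therefore differs from the honest one by $Hb=0$.
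\end{proof}

\begin{lemma}\label{lem:cost}
In the setting of Lemma~\ref{lem:unique}, let $c_i=1-\gamma_i$. Every BNE has cost
\[
\sum_i\Big(c_i+\frac{\gamma_i\bh_i}{h_i}\Big)\sigma_i^2+\sum_ic_i\Big(1+\frac{\gamma_i\bh_i}{h_i}\Big)(\mu_i-\alpha_i)^2 .
\]
\end{lemma}
\begin{proof}
We may assume honest reports. By~\eqref{eq:outcome} and independence, the cost is
\[
\sum_i\E(y_i-\hy_i)^2+\sum_j\frac{\Var\hy_j}{h_j^2}\sum_{i\ne j}H_{ij}^2=\sum_i\Big(\E(y_i-\hy_i)^2+\frac{\bh_i}{h_i}\Var\hy_i\Big).
\]
Substitute $\E(y_i-\hy_i)^2=c_i\sigma_i^2+c_i(\mu_i-\alpha_i)^2$ and $\Var\hy_i=\gamma_i\sigma_i^2+\gamma_ic_i(\mu_i-\alpha_i)^2$.
\end{proof}

The next lemma is where the dimension enters our analysis.

\begin{lemma}\label{lem:leverage}
Let $\varphi$ be convex and nonincreasing on $[1,\infty)$. Then every $u\in V^\perp$ satisfies
\[
\sum_i\varphi(1/\bh_i)\,u_i^2\ \ge\ \varphi(d+1)\,\|u\|^2 .
\]
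\end{lemma}
\begin{proof}
Assume $\|u\|=1$. Since $u=Pu$ and row $i$ of $P$ has squared norm $\bh_i$, we have $u_i^2\le\bh_i$. Therefore
$\sum_iu_i^2/\bh_i=1+\sum_iu_i^2h_i/\bh_i\le1+d$. Apply Jensen's inequality with weights $u_i^2$.
\end{proof}

\subsection{Bayesian Price of Anarchy: Upper Bounds}

When the mean is linear, the bound from one dimension holds in every dimension.

\begin{theorem}\label{thm:two}
For every $d\ge1$, the optimal BPoA of well-specified instances is exactly $2$. It is guaranteed by a deterministic algorithm that depends only on $X$ and $\mu$.
\end{theorem}
\begin{proof}
Take $\alpha=\mu$, and take $\gamma_i=1$ if $h_i\ge\frac12$ and $\gamma_i=0$ otherwise. These parameters are calibrated because $\tau=\mu\in V$. By Lemma~\ref{lem:cost}, the cost is $\sum_i\min\{1,\bh_i/h_i\}\sigma_i^2\le2\sum_i\bh_i\sigma_i^2=2\,\OPT$. The lower bound is Theorem~\ref{thm:1d} with padding.
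\end{proof}

When $\mu\notin V$, some agents must receive biased outcomes. Discarding reports more often makes it cheaper to impose this bias, but wastes information. Balancing the two effects produces a square root.

\begin{theorem}\label{thm:upper}
On every independent instance, anchored least squares with parameters depending only on $X$ and $\mu$ has BPoA at most $\sqrt{d+1}+1$.
\end{theorem}
\begin{proof}
Let $\kappa=\sqrt{d+1}$, and set
\begin{equation}\label{eq:gamma}
\gamma_i=\frac{h_i}{h_i+\kappa\bh_i},\qquad c_i=1-\gamma_i=\frac{\kappa\bh_i}{h_i+\kappa\bh_i}.
\end{equation}
Then $\gamma_i\bh_i/h_i=c_i/\kappa$, and $c_i\le\kappa\bh_i$ because $\kappa\ge1$. Define $W=\diag(w_i)$ by
\[
\frac1{w_i}=\frac1{c_i}+\frac1\kappa,\qquad\text{that is,}\qquad w_i=\frac{\kappa}{\kappa+1/\bh_i}.
\]
By Lemma~\ref{lem:leverage}, the symmetric operator $u\mapsto PWu$ on $V^\perp$ has all eigenvalues at least $\kappa/(\kappa+d+1)=1/(1+\kappa)$. So there is $u\in V^\perp$ with $PWu=P\mu$ and $\|u\|\le(1+\kappa)\|P\mu\|$.

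Choose $\alpha_i=\mu_i-w_iu_i/c_i$. Then $\tau=\mu-Wu$ satisfies $P\tau=0$, so the parameters are calibrated. The first sum in Lemma~\ref{lem:cost} is
\[
\sum_ic_i(1+1/\kappa)\sigma_i^2\le(1+\kappa)\sum_i\bh_i\sigma_i^2 .
\]
The second sum is
\[
\sum_i\Big(\frac1{c_i}+\frac1\kappa\Big)w_i^2u_i^2=u^TWu=u^TP\mu\le(1+\kappa)\|P\mu\|^2 .
\]
By~\eqref{eq:opt}, the total is at most $(1+\kappa)\,\OPT$.
\end{proof}

\subsection{Bayesian Price of Anarchy: Lower Bounds}\label{sec:lower}

The remaining lower bounds share one design. Let $n=d+1$ and $V=\{t\in\R^n:\sum_i(-1)^it_i=0\}$. Since both signs occur, we can fix $y^0\in V\cap(0,1)^n$. For odd $d$ the design has an intercept, and we take $y^0=(\frac12,\dots,\frac12)$. For even $d$, padding the instance for $d-1$ gives the version with an intercept mentioned in Table~\ref{tab:results}.

Given a bounded random vector $z\in\R^n$, let $y_i=y_i^0+(-1)^i\zeta z_i$, where $\zeta>0$ is small enough that $y\in[0,1]^n$. We measure reports and outcomes in the same coordinates, and we drop the factor $\zeta^2$ from all costs. The feasible outcomes are then the vectors with sum zero. Let $r_i$ be $z_i$ minus the outcome of agent $i$, and let $S=\sum_iz_i$. Then
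\begin{equation}\label{eq:sum}
\sum_ir_i=S,\qquad\text{the cost is }C=\sum_i\E r_i^2,\qquad\OPT=\E S^2/n .
\end{equation}

Without incentives, giving an agent a small mean residual $m>0$ costs only $m^2$. The next lemma shows that, under an exponential prior, it costs about $2m$ in any equilibrium. Otherwise she would gain by behaving as if her response were slightly larger. The cutoff $g$ below deals with the top of the support.

\begin{lemma}\label{lem:exaggerate}
Let $\Omega\subseteq(-\infty,b]^n$ be a bounded set of positive volume that is closed under raising any coordinate to a value at most $b$. Let $z$ have density proportional to $e^{-S}$ on $\Omega$. For $\epsilon>0$, put $g(s)=\min\{1,\epsilon(b-s)\}$ and $\eta=\max_i\Pr[z_i>b-1/\epsilon]$. Under any algorithm, every BNE with $M=N$ and finite cost $C$ satisfies
\begin{align}
2\,\E[g(z_i)r_i]&\le(1+\epsilon)\,\E r_i^2\qquad\text{for all }i,\label{eq:one}\\
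2\,\E S&\le(1+\epsilon)C+2\sqrt{n\eta C}.\label{eq:all}
\end{align}
If the algorithm is strategyproof and the reports are honest, then~\eqref{eq:one} also holds almost surely with both expectations conditioned on $z_{-i}$.
\end{lemma}
\begin{proof}
For $0<\delta<1/\epsilon$, let $T(s)=s+\delta g(s)$. This is an increasing, piecewise linear bijection of $(-\infty,b]$. Its slope is at least $1-\epsilon\delta$, and $0\le T(s)-s\le\delta$. The vector $z'=(T(z_i),z_{-i})$ therefore lies in $\Omega$, and its density is at most $e^\delta/(1-\epsilon\delta)$ times the density of $z$.

Let agent $i$ deviate by playing, at $z_i$, her equilibrium strategy for $T(z_i)$. Given $z$, the outcome is distributed as the equilibrium outcome at $z'$. Her residual is thus the equilibrium residual at $z'$ minus $\delta g(T^{-1}(z_i'))$. The deviation is not profitable and losses are nonnegative, so the density bound gives
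\[
\E r_i^2\ \le\ \frac{e^\delta}{1-\epsilon\delta}\;\E\Big[\big(r_i-\delta g(T^{-1}(z_i))\big)^2\Big],
\]
where both expectations refer to equilibrium play. As $\delta\to0$, the function $g\circ T^{-1}$ converges uniformly to $g$. The right side is therefore
\[
\E r_i^2+\delta\big((1+\epsilon)\E r_i^2-2\E[g(z_i)r_i]\big)+o(\delta),
\]
which proves~\eqref{eq:one}. By Cauchy--Schwarz,
\begin{equation}\label{eq:cutoff}
\sum_i\E\big[(1-g(z_i))\,|r_i|\big]\le\sqrt{n\eta C}.
\end{equation}
Summing~\eqref{eq:one} over $i$ and using~\eqref{eq:sum} and~\eqref{eq:cutoff} gives~\eqref{eq:all}.

Under a strategyproof algorithm with honest reports, the deviation is unprofitable for each fixed $z_{-i}$. The density bound also holds given $z_{-i}$, so the same argument proves the last claim.
\end{proof}

We can now show that Theorem~\ref{thm:upper} is optimal up to an additive $1$.

\begin{theorem}\label{thm:lower}
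For every $d\ge1$ and $\xi>0$ there is an independent instance with $\OPT>0$ on which every BNE of every algorithm, with $M=N$, has cost at least $(\sqrt{d+1}-\xi)\,\OPT$.
\end{theorem}
\begin{proof}
Let the $z_i$ be independent, with density proportional to $e^{-s}$ on $[a,a+L]$, where $a=-1+1/\sqrt n$. Apply Lemma~\ref{lem:exaggerate} with $b=a+L$ and $\epsilon=2/L$, so that $\eta\le e^{-L/2}$.

Let $L\to\infty$ with $n$ fixed. Then $\E z_i\to1/\sqrt n$ and $\Var z_i\to1$. Hence $\E S\to\sqrt n$ and $\OPT=\E S^2/n\to2$. The right side of~\eqref{eq:all} is increasing in $C$, and it tends to $C$ for each fixed $C$. So $C\ge2\sqrt n-o(1)$, where the error term depends on neither the algorithm nor the equilibrium. The ratio is at least $\sqrt n-o(1)$, and $n=d+1$.
\end{proof}

With correlation, $S$ can have constant variance while every agent keeps the same room to exaggerate. This restores the linear dependence on $d$.

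\begin{theorem}\label{thm:corr}
For every $d\ge1$, the optimal BPoA of arbitrary instances is exactly $d+1$. The lower bound holds for every BNE with $M=N$, and the upper bound is guaranteed by a deterministic strategyproof algorithm that depends on the prior.
\end{theorem}
\begin{proof}
For the lower bound, apply Lemma~\ref{lem:exaggerate} with $\Omega=\{z\in[-L,L]^n:S\ge0\}$, $b=L$ and $\epsilon=1/\sqrt L$. Let $A$ be the $n$-fold convolution of the indicator of $[-1,1]$. Since $n\ge2$, the function $A$ is bounded and continuous, and $A(0)>0$. For $k\in\{0,1,2\}$, dominated convergence gives, as $L\to\infty$,
\[
\int_\Omega S^ke^{-S}\,dz=L^{n-1}\int_0^\infty s^ke^{-s}A(s/L)\,ds=L^{n-1}\big(k!\,A(0)+o(1)\big).
\]
Thus $\E S\to1$ and $\OPT\to2/n$. The integral of $e^{-S}$ over $\Omega\cap\{z_i>L-\sqrt L\}$ is at most $\sqrt L\,(2L)^{n-2}$, as one sees by first integrating over a coordinate other than $i$. Hence $\eta\to0$. Now~\eqref{eq:all} gives $C\ge2-o(1)$, and the ratio is at least $n-o(1)$.

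For the upper bound we use a theorem of Derezi\'nski and Warmuth~\cite{DW17} (see also~\cite[Lemma~4.1]{HPMTC26}). If a set $B$ of $d$ rows is drawn with probability proportional to $\det(X_B)^2$, then
\[
\E_B\|y-XX_B^{-1}y_B\|^2\le(d+1)\|Py\|^2\qquad\text{for every }y\in\R^n .
\]
Averaging over the prior, there is a fixed $B$ for which the algorithm $\ty\mapsto XX_B^{-1}\ty_B$ has cost at most $(d+1)\,\OPT$ on honest reports. Agents in $B$ receive exactly what they report, and the others have no influence. So the algorithm is strategyproof, and every BNE has the honest outcome.
\end{proof}

\subsection{Connection to Strategyproofness}\label{sec:sp}

Inequality~\eqref{eq:all} says nothing when $\E S=0$, which is consistent with Theorem~\ref{thm:two}. A strategyproof algorithm, however, must also deter an agent who knows the other responses. Such an agent usually knows the sign of $S$, and $|S|$ is typically of order $\sqrt n$.

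\begin{theorem}\label{thm:gap}
For every sufficiently large odd $d$, there is a well-specified instance with an intercept and $\OPT>0$ on which the following hold.
\begin{enumerate}
\item With $M=N$, OLS has a BNE, and every BNE has cost $(1+1/d)\,\OPT$.
\item Every strategyproof algorithm, even a randomized one that depends on the prior, has cost at least $\frac23\sqrt d\cdot\OPT$ on honest reports.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the design of Section~\ref{sec:lower}. To obtain each $z_i$, independently draw a variable with density proportional to $e^{-s}$ on $[0,n]$ and subtract its mean. Take $\zeta=1/(4n)$. Then $|z_i|\le n$, the allowed reports form the interval $[-2n,2n]$, and $\mu=y^0\in V$. With $\sigma^2=\Var z_i$, we have $\OPT=\sigma^2$, and $\sigma\to1$ as $n\to\infty$.

\emph{Part 1.} Let $h=1-1/n\ge\frac12$. On reports $\tz$, OLS gives agent $i$ the outcome $h\tz_i-\frac1n\sum_{j\ne i}\tz_j$. Her unique best response is $\clip(z_i/h+m_i)$, where $m_i$ is the average of $\E\tz_j$ over $j\ne i$ and $\clip$ is the projection onto $[-2n,2n]$. In particular, $\tz=z/h$ is a BNE.

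In any BNE, $\E\tz_i=\psi(m_i)$ for the nondecreasing function $\psi(m)=\E\clip(z_1/h+m)$. If $\E\tz_i>\E\tz_j$, then $m_i<m_j$, which contradicts monotonicity. So all reports have the same mean $m$, and $\psi(m)=m$. Because $|z_i/h|\le2n$, clipping can only lower $z_i/h+m$ when $m\ge0$, and can only raise it when $m\le0$. It does not change the mean, so it almost surely does not occur.

Thus $\tz_i=z_i/h+m$, and the outcome is $1/h=1+1/d$ times the OLS fit of $z$. That fit is orthogonal to the OLS residual and has expected squared norm $d\sigma^2$. The cost is therefore $\sigma^2+d\sigma^2/d^2=(1+1/d)\,\OPT$.

\emph{Part 2.} We may assume that the cost $C$ is finite. Apply Lemma~\ref{lem:exaggerate} with $b$ the top of the support of $z_i$ and $\epsilon=2/n$, so that $\eta\le e^{-n/2}$. Let $\chi(s)=\min\{1,\max\{0,s/\sqrt n\}\}$. The quantity $\chi(S-z_i)\in[0,1]$ depends only on $z_{-i}$. Multiplying the conditional form of~\eqref{eq:one} by it and taking expectations gives
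\[
2\,\E[\chi(S-z_i)g(z_i)r_i]\le(1+\epsilon)\,\E r_i^2 .
\]
Moreover, $|\chi(S)-\chi(S-z_i)g(z_i)|\le|z_i|/\sqrt n+1-g(z_i)$. By~\eqref{eq:sum}, \eqref{eq:cutoff} and Cauchy--Schwarz,
\begin{equation}\label{eq:sp}
\E[S\chi(S)]=\sum_i\E[\chi(S)r_i]\le\frac{1+\epsilon}2\,C+\big(\sigma+\sqrt{n\eta}\big)\sqrt C .
\end{equation}
The fourth moments of the $z_i$ are bounded uniformly in $n$, so $S/\sqrt n$ converges in distribution to a standard normal variable $G$. Since $S\chi(S)\ge0$, Fatou's lemma gives
\[
\liminf_{n\to\infty}\frac{\E[S\chi(S)]}{\sqrt n}\ \ge\ \E\big[G\min\{1,\max\{0,G\}\}\big]=\Pr[0<G<1]>0.341,
\]
where the equality is Gaussian integration by parts. If $C\le0.68\sqrt n$, the right side of~\eqref{eq:sp} is at most $0.34\sqrt n+O(n^{1/4})$, which is impossible for large $n$. As $\OPT\to1$, the claim follows.
\end{proof}

The $(p,R)$-regression algorithm minimizes $\sum_i|\ty_i-\beta^Tx_i|^p+R(\beta)$, where $p>1$ and $R$ is convex and differentiable. Hossain and Shah~\cite[Theorems~3 and~4, Corollary~1]{HS20} prove that, under complete information, it has a unique pure Nash equilibrium outcome, and that this outcome is a strategyproof function of $y$. Applying part~2 to that function gives the following.

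\begin{corollary}
Take the instance of Theorem~\ref{thm:gap} with $M=N$, and suppose that all agents observe $y$ before reporting. Then the pure Nash equilibrium outcome of every $(p,R)$-regression algorithm, including OLS, has expected squared error at least $\frac23\sqrt d\cdot\OPT$.
\end{corollary}

It remains to show that the gap in Theorem~\ref{thm:gap} has the largest possible order. For $B\subseteq N$ with $H_{BB}$ nonsingular, let
\[
f^B(\ty)=H\mu+H_{NB}H_{BB}^{-1}(\ty-H\mu)_B ,
\]
with $f^\emptyset=H\mu$. This is the fit closest to $H\mu$ that interpolates the reports in $B$. Agents in $B$ receive what they report, and the others have no influence. So $f^B$ is strategyproof for all single-peaked preferences, and all its equilibria have the honest outcome, with or without complete information.

\begin{theorem}\label{thm:sp}
On every independent instance, some $f^B$ has cost at most $(2\sqrt d+1)\,\OPT$.
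\end{theorem}
\begin{proof}
Define $\gamma_i$ and $c_i$ by~\eqref{eq:gamma}, now with $\kappa=\sqrt d\ge1$. Let $\Gamma=\diag(\gamma_i)$, $D=\diag(c_i)$ and $A=\Gamma D^{-1}$. For every $n\times n$ matrix $K$, expansion in principal minors gives
\begin{equation}\label{eq:minors}
\sum_{B\subseteq N}\det(A_{BB})\det(K_{BB})=\det(I+AK).
\end{equation}
Draw $B$ with probability $\det(A_{BB})\det(H_{BB})/\det(I+AH)$. It suffices to bound the cost on average over $B$.

Fix $y$, and put $v=y-H\mu$ and $q=(A^{-1}+H)^{-1}v$. For $w\in\R^n$, substitute $K=H+s\,vw^T$ in~\eqref{eq:minors} and compare the coefficients of $s$. This gives
\[
\sum_{B\neq\emptyset}\det(A_{BB})\;w_B^T\adj(H_{BB})\,v_B=\det(I+AH)\;w^Tq .
\]
Consider the terms in which $H_{BB}$ is singular. For $w=v$ they are nonnegative, since the adjugate of a positive semidefinite matrix is positive semidefinite. For $w=Hv$ they vanish, since $w_B$ lies in the range of $H_{BN}$, which equals the range of $H_{BB}=H_{BN}H_{BN}^T$. Therefore
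\[
\E_B\big[v_B^TH_{BB}^{-1}v_B\big]\le v^Tq,\qquad\E_B\big[(Hv)_B^TH_{BB}^{-1}v_B\big]=v^THq .
\]
Let $u=Pq$. Expanding the square and using $H=I-P$, we get
\[
\E_B\|y-f^B(y)\|^2\le\|v\|^2-2v^THq+v^Tq=\|v\|^2-v^Tq+2v^Tu .
\]
The definition of $q$ says that $(I+A^{-1})q=v+u$, that is, $q=\Gamma(v+u)$. Combined with $u^Tq=\|u\|^2$, this gives $u^T\Gamma v=u^TDu$, and hence $v^Tq=v^T\Gamma v+u^TDu$. So
\[
\E_B\|y-f^B(y)\|^2\le v^TDv-u^TDu+2v^Tu .
\]
Since $c_i=\kappa/(\kappa-1+1/\bh_i)$, Lemma~\ref{lem:leverage} gives $u^TDu\ge\frac{\kappa}{\kappa+d}\|u\|^2=\|u\|^2/(1+\kappa)$. Also $2v^Tu=2(Py)^Tu\le(1+\kappa)\|Py\|^2+\|u\|^2/(1+\kappa)$. Thus
\[
\E_B\|y-f^B(y)\|^2\le\sum_ic_iv_i^2+(1+\kappa)\|Py\|^2 .
\]
Finally, take the expectation over $y$. We have $\E v_i^2=\sigma_i^2+(P\mu)_i^2$ and $c_i\le\kappa\bh_i\le\kappa$. By~\eqref{eq:opt}, the first sum has expectation at most $\kappa\,\OPT$, and the total is at most $(2\kappa+1)\,\OPT$.
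\end{proof}

\section{Discussion and Future Work}

For agents with squared loss and a known prior, the unavoidable cost of strategic noise depends on two properties of the data. Independent noise around a linear mean costs a factor $2$. A nonlinear mean raises this to about $\sqrt d$, and correlation raises it to $d+1$. In the first regime, tolerating manipulation can be far better than insisting on strategyproofness, provided that agents do not see one another's data.

Two quantitative gaps remain for independent responses. We determine the optimal BPoA only up to an additive $1$. For deterministic algorithms, our bounds $\sqrt{d+1}$ and $2\sqrt d+1$ differ by a factor of about two.

Our algorithms also make assumptions that would be worth relaxing. Anchored least squares uses the exact means, and Lemma~\ref{lem:unique} relies on squared loss. Theorem~\ref{thm:sp} gives the order $\sqrt d$ for all single-peaked preferences, but we do not know whether a constant ratio is possible on well-specified instances when the agents' losses are unknown. It would also be useful to know how the equilibrium degrades when the means are estimated from past data.

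\end{document}
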